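\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal Stabilization of Subanalytic Objectives]{Optimal Stabilization of Subanalytic Objectives: Limit Points, Limit Directions and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how optimal trajectories end in the control formulation of non-convex global optimization. The objective is only assumed to be continuous and subanalytic, and the discount rate $\lambda$ may be positive or zero. We prove that every bounded optimal trajectory has finite length, converges to a single point, and arrives there from a definite direction. Its distance to the limit obeys one of finitely many asymptotic laws, whose dependence on $\lambda$ is explicit. If the objective stays away from its minimum at infinity and $\lambda$ is small, the limit is exactly a global minimizer. These results extend the theorems of {\L}ojasiewicz and of Kurdyka, Mostowski and Parusi\'nski from gradient flows to optimal trajectories, although the value function is not subanalytic in general. The proof rests on a comparison lemma which transfers gradient inequalities from the objective to the value function.
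\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be a continuous, possibly non-convex function whose minimum value is $0$. Huang, Kalise and Kouhkouh \cite{HKK1} propose to solve the problem $\min_{z\in\R^n}f(z)$ by following the optimal trajectories of a stabilization problem. With an infinite horizon, this problem reads
\begin{equation}\label{OCP}
\begin{aligned}
u_\lambda(x):=\inf_{\alpha(\cdot)}\;&\int_0^\infty\Big(\frac12|\alpha(s)|^2+f(y(s))\Big)e^{-\lambda s}\,\dd s,\\
\text{subject to}\quad&\dot y(s)=\alpha(s),\qquad y(0)=x\in\R^n,
\end{aligned}
\end{equation}
where the control $\alpha(\cdot)$ is locally integrable. We treat two cases together.
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}.,leftmargin=5em]
\item $\lambda>0$: the stationary discounted problem of \cite{HKK1,HKK2}.
\item $\lambda=0$: the undiscounted problem, which corresponds to the Eikonal equation of Bardi and Kouhkouh \cite{BK}.
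\end{enumerate}

The results of \cite{HKK1} concern the distance from a trajectory to the set of global minimizers, up to a tolerance. They do not describe the motion within that tolerance, or along a continuum of minimizers. We ask how an optimal trajectory ends. \emph{Does it select one point? Does it arrive from a definite direction, and at what exact rate?} Smoothness of $f$ does not guarantee a positive answer even to the first question (Remark \ref{rem:gradient}). We use the following assumptions instead.

\medskip
\noindent\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $f$ is continuous, $f\ge0$, and $\M:=\{f=0\}\neq\emptyset$.
\item\label{A2} $f$ is subanalytic, i.e.\ its restriction to each closed ball is globally subanalytic \cite{DM}.
\item\label{A3} $\liminf_{|x|\to\infty}f(x)>0$.
\end{enumerate}
Any continuous function which attains its minimum satisfies \ref{A1} after a constant is subtracted. Assumption \ref{A2} covers real analytic functions, continuous semialgebraic functions, and their compositions. It therefore includes the Rastrigin, Ackley and Rosenbrock functions, as well as least-squares losses of ReLU networks. Kinks, cusps, and degenerate or non-isolated minimizers are all allowed. Assumption \ref{A3} is the separation condition of \cite{HKK1} for bounded $\M$. We use it only to show that trajectories end in $\M$.

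\subsection{Contribution}
We call $z$ a \emph{rest point} if the zero control is optimal at $z$, that is, if $f(z)=\lambda u_\lambda(z)$. For $\lambda=0$ the rest points are the global minimizers. We write $a\sim b$ when $a/b\to1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let \ref{A1} and \ref{A2} hold, and let $\lambda\ge0$. Let $y(\cdot)$ be a non-constant optimal trajectory for \eqref{OCP} such that $|y(t)|$ does not tend to infinity.
\begin{enumerate}[label=(\roman*)]
\item The trajectory has finite length and converges to a rest point $z$. If $T\in(0,\infty]$ is the first time at which it reaches $z$, then $y(t)=z$ for $t\ge T$.
\item Put $r(t):=|y(t)-z|$. The curve $t\mapsto(y(t)-z)/r(t)$, $t\in[0,T)$, has finite length in the unit sphere. In particular, it has a limit as $t\uparrow T$.
\item There is a finite set $\Lambda\subset\Q_{>0}\times(0,\infty)$, depending on $f$ and $z$ but not on $\lambda$ or $y(\cdot)$, such that
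\[
\liminf_{t\uparrow T}\frac{f(y(t))-f(z)}{r(t)^l}=A\qquad\text{for some }(l,A)\in\Lambda .
\]
One has $T<\infty$ if and only if $l<2$. As $t\uparrow T$,
\begin{align*}
r(t)&\sim\Big(\tfrac{2-l}{2}\sqrt{2A}\,(T-t)\Big)^{2/(2-l)}&&\text{if }l<2,\\
\log r(t)&\sim-\tfrac12\big(\sqrt{\lambda^2+8A}-\lambda\big)\,t&&\text{if }l=2,\\
r(t)&\sim\Big(\tfrac{l-2}{2}\sqrt{2A}\;t\Big)^{-2/(l-2)}&&\text{if }l>2,\ \lambda=0,\\
r(t)&\sim\Big(\tfrac{l(l-2)A}{\lambda}\;t\Big)^{-1/(l-2)}&&\text{if }l>2,\ \lambda>0.
\end{align*}
\end{enumerate}
\end{theorem}

Under \ref{A3} and for small $\lambda$, every optimal trajectory is bounded and its limit belongs to $\M$ (Corollary \ref{cor:global}). Thus, for subanalytic objectives and an infinite horizon, the practical convergence of \cite{HKK1} becomes exact convergence to one global minimizer. Part (iii) also measures the cost of discounting. For $l<2$ the discount has no effect at leading order. For $l>2$, any positive discount halves the exponent of the rate.

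Formally, an optimal trajectory solves $\dot y=-Du_\lambda(y)$, so (ii) is Thom's gradient conjecture for the value function. However, the known theorems on gradient flows do not apply to $u_\lambda$. This function need not be differentiable, and it fails to be subanalytic already for $f(x)=x^4$ (Remark \ref{rem:wild}). Since $f$ is only continuous, there is no Euler--Lagrange equation either.

Our approach starts from the Hamilton--Jacobi--Bellman (HJB) equation, by which a lower bound on $|Du_\lambda|$ is equivalent to an upper bound on $u_\lambda$. Upper bounds can be proved by comparison with functions of the two variables $|x-z|$ and $f(x)$, and checking such a barrier involves only the geometry of $f$. One comparison lemma, applied to four barriers, gives all the inequalities that we need. Among them is a {\L}ojasiewicz inequality for $u_\lambda$ with a sharp exponent (Theorem \ref{thm:loj}).

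\subsection{Related literature}
For Case 1, the companion paper \cite{HKK2} proves exponential convergence towards $\M$. Its key assumption is that $Ku_\lambda\le f$ for some $K>\lambda$, which fails at degenerate minimizers such as that of $x^4$. For Case 2, Bardi and Kouhkouh \cite[Theorem 3.6]{BK} obtain finite length from a {\L}ojasiewicz inequality along optimal orbits. They require further regularity of $f$, and the growth condition $f\ge c\dist(\cdot,\M)^{b}$ near $\M$ with $b<3$. These results do not give a limit direction or exact asymptotics.

For gradient flows of analytic functions, finite length is due to {\L}ojasiewicz \cite{Loj}. It was extended to definable and to nonsmooth functions in \cite{Ku,BDL}. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved that the secants have finite length, which settled Thom's conjecture. Recently, Do, Jentzen and Kuckuck \cite{DJK} proved this for $C^1$ potentials definable in any o-minimal structure, and Ding \cite{Ding} proved non-oscillation for analytic potentials. All these works assume that the potential driving the flow is analytic or definable. Theorem \ref{thm:main} contains the main theorem of \cite{KMP} as the special case $f=\lambda g+\frac12|Dg|^2$ (Remark \ref{rem:gradient}).

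The closest result is that of Choi and Hung \cite{CH}. Among other equations, they treat $\ddot y-\lambda\dot y=Df(y)$ with $f$ analytic and $\lambda\ne0$, and they obtain limit directions and exact rates for all convergent solutions. For analytic $f$ in Case 1, the existence of the limit in (ii) and the decay laws in (iii) therefore follow from their work. Their reduction to a perturbed gradient flow needs both smoothness and $\lambda\neq0$; see \cite[Remark 2.7]{CH}. For optimal trajectories we remove both restrictions. To our knowledge, (ii) and (iii) are new for non-analytic $f$, and in Case 2 they are new even for polynomials. In Case 2 the trajectories are geodesics of the Agmon metric $\sqrt{2f}\,|\dd x|$, which vanishes at their endpoint. For the inner metric of a subanalytic set, Bernig and Lytchak \cite{BL} proved that geodesics have a direction at each point.

We take from \cite{KMP} the characteristic exponents, the asymptotic critical values, and the use of a control function. Lemma \ref{lem:geometry} adapts Sections 4 and 5 of that paper to continuous functions, using gradients along strata as in \cite{BDLS} and curves of nearly minimal gradient as in \cite{Ku}. The new step is the transfer to the value function.

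\medskip
The paper is organized as follows. \textbf{Section \ref{sec:prelim}} gathers estimates on the value function and on the objective. \textbf{Section \ref{sec:ineq}} proves the comparison lemma and the gradient inequalities for $u_\lambda$ (Theorems \ref{thm:loj} and \ref{thm:sharp}). \textbf{Section \ref{sec:traj}} establishes the \textit{limit point} and the \textit{limit direction} (Theorems \ref{thm:point} and \ref{thm:direction}). \textbf{Section \ref{sec:conclusion}} derives the \textit{rates} and the convergence to a global minimizer. The preliminary lemmas are proved in \textbf{Appendices \ref{app:A}} and \textbf{\ref{app:B}}.

\section{Preliminaries}\label{sec:prelim}

We fix $\lambda\ge0$ and write $u=u_\lambda$. It is a viscosity solution \cite{BCD} of the HJB equation
\begin{equation}\label{HJB}
\lambda u+\tfrac12|Du|^2=f\qquad\text{in }\R^n .
\end{equation}
In place of $|Du|$ we work with the continuous function
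\[
W:=\sqrt{2(f-\lambda u)},
\]
which equals $|Du|$ wherever $u$ is differentiable. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Useful estimates}

\begin{lemma}\label{lem:basic}
Let \ref{A1} hold. Then $u$ is locally Lipschitz, vanishes on $\M$, and satisfies $0\le u\le u_0$ and $\lambda u\le f$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For every $x\in\R^n$, $\ \displaystyle\limsup_{x'\to x}\frac{|u(x')-u(x)|}{|x'-x|}\le W(x)$.
\item Along every optimal trajectory, $|\dot y|=W(y)$ and $\frac{\dd}{\dd t}u(y)=-W(y)^2$ almost everywhere.
\end{enumerate}
\end{lemma}

This is a standard consequence of dynamic programming; see Appendix \ref{app:A}.

\begin{remark}\label{rem:wild}
The value function does not inherit \ref{A2}. Take $n=1$, $\lambda=1$ and $f(x)=x^4$, so that $0\le u\le x^4$. If $u$ were subanalytic, then for small $x>0$ it would be a convergent Puiseux series of order at least $4$ solving $u=x^4-\frac12(u')^2$. There is only one formal series of this kind. Indeed, the difference $d$ of two of them satisfies $d=-\frac12(u_1'+u_2')d'$, and comparing orders gives $d=0$. That series is $\sum_{j\ge0}(-1)^ja_jx^{2j+4}$, where $a_0=1$ and
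\[
a_j=\frac12\sum_{i+i'=j-1}(2i+4)(2i'+4)a_ia_{i'}\ge4(j+1)a_{j-1}.
\]
It diverges for every $x\ne0$.
\end{remark}

\subsection{Local geometry of the objective}\label{sec:local}
Let \ref{A1} and \ref{A2} hold and fix a point $z$. After a translation, and after subtracting $f(z)$ from $f$, we have $z=0$ and $f(0)=0$. The function $f$ may now take negative values. Put $r=|x|$ and $\Omega=\{x: r<1,\ f(x)>0\}$. A statement holds \emph{near $0$} if it holds for all sufficiently small $r$.

Fix a finite partition of $\{0<r<1\}$ into subanalytic $C^1$ submanifolds, called strata, on each of which $f$ is $C^1$. Let $T_x$ be the tangent space to the stratum through $x$, and let $\nabla$ denote the gradient \emph{along that stratum}. On $\Omega$ we define
\[
\mathbf e:=\nabla r,\qquad p:=\frac{r\nabla f}{f},\qquad F_l:=\frac{f}{r^l},\qquad
\Xi_x:=\{\xi\in T_x:\ |\xi|=1,\ \ip{\mathbf e}{\xi}>0\}.
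\]
The vector $\mathbf e$ is the orthogonal projection of $x/r$ onto $T_x$. Hence $|\mathbf e|\le1$, and $r$ decreases in the direction $-\xi$ for every $\xi\in\Xi_x$. Note also that $r\nabla\log F_l=p-l\mathbf e$.

\begin{lemma}\label{lem:geometry}
There is $\theta\in[0,1)$ such that $|\nabla f|\ge cf^\theta$ in $\Omega$ near $0$. Fix such a $\theta$ and put $l_*:=1/(1-\theta)$. Then the following hold in $\Omega$ near $0$.
\begin{enumerate}[label=(\roman*)]
\item There is $c_0\in(0,1)$ such that $|p|\ge5c_0\max\{1,\,rf^{\theta-1}\}$. At each point there is $\xi_*\in\Xi_x$ with $\ip{p}{\xi_*}\ge|p|/2$.
\item For every $N'>0$ there are a finite set $\cL\subset\Q\cap(0,l_*]$ and $K_0>0$ such that
\[
|p|\le N'\quad\Longrightarrow\quad|\log F_l|\le K_0\ \text{ for some }l\in\cL .
\]
\item For every $l\in\Q_{>0}$ and $K_1>0$ there are a finite non-empty set $\cA\subset(0,\infty)$ and constants $\sigma\in(\frac12,1)$, $\eta_1>0$, $c>0$ with the following property. If $|\log F_l|\le K_1$, then, with $q:=p-l\mathbf e$,
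\begin{gather*}
1-|\mathbf e|\le r^{\eta_1},\qquad|\ip{q}{\mathbf e}|\le r^{\eta_1}(1+|q|),\\
\min\{|q|,1\}\ge c\dist(F_l,\cA)^\sigma-r^{\eta_1}.
\end{gather*}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:B}. None of the objects in this lemma depends on $\lambda$.

\section{Gradient inequalities for the value function}\label{sec:ineq}

Throughout this section \ref{A1} and \ref{A2} hold and $z$ is a rest point. We normalize $f$ as in \S\ref{sec:local} and subtract $u(z)$ from $u$. Since $f(z)=\lambda u(z)$, this does not change $W$. We have $u(0)=f(0)=0$, and
\begin{equation}\label{eq:sign}
u(x)>0\quad\Longrightarrow\quad f(x)>0 .
\end{equation}
In Case 1 this follows from $\lambda u\le f$. In Case 2 it holds because $z\in\M$ and $u$ vanishes on $\M$. On $\{u>0\}$ we define the logarithmic slope
\begin{equation}\label{eq:rho}
\rho:=\frac{rW}{u},\qquad\text{so that}\qquad f=\lambda u+\frac12\Big(\frac{\rho u}{r}\Big)^2 .
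\end{equation}
Our aim is to bound $\rho$ from below.

\subsection{A comparison lemma}
Let $k=k(r,f)$ be a positive $C^1$ function on $(0,\infty)^2$, regarded as a function on $\Omega$. Define $\Psi>0$ and $\beta\in(0,1]$ on $\Omega$ by
\begin{equation}\label{eq:Psi}
f=\lambda\Psi+\frac12\Big(\frac{k\Psi}{r}\Big)^2,\qquad\beta:=\frac1{2f}\Big(\frac{k\Psi}{r}\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:comparison}
Let $r_0\in(0,1)$, and let $r/k$ be bounded on $\Omega\cap\{r\le r_0\}$. Suppose that $\rho<k$ somewhere in $\{u>0,\ r\le r_0\}$. Then this set contains a point $x$ at which $\rho<k$ and
\begin{equation}\label{eq:contact}
\big\langle p+2\beta(\mathbf e-r\nabla\log k),\,\xi\big\rangle\le(1+\beta)k\qquad\forall\,\xi\in\Xi_x .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rho} and \eqref{eq:Psi}, the inequality $\rho<k$ is equivalent to $u>\Psi$. Extend $\Psi$ by $0$ to $\{f\le0\}$. Since $\Psi\le(r/k)\sqrt{2f}$ on $\Omega$, the extension is continuous on the closed ball $\{r\le r_0\}$. Hence $u-\Psi$ attains a positive maximum over this ball at some point $x$. There $u>0$, so $x\in\Omega$ by \eqref{eq:sign}, and $\rho(x)<k(x)$.

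Given $\xi\in\Xi_x$, take a $C^1$ curve $\gamma$ in the stratum of $x$ with $\gamma(0)=x$ and $\gamma'(0)=-\xi$. For small $s>0$ it lies in the ball, even if $x$ is on the boundary. Therefore $\Psi(x)-\Psi(\gamma(s))\le u(x)-u(\gamma(s))$. Lemma \ref{lem:basic}(i) then gives, at $x$,
\[
\ip{\nabla\Psi}{\xi}\le W\le\sqrt{2(f-\lambda\Psi)}=\frac{k\Psi}{r},
\]
that is, $\ip{r\nabla\log\Psi}{\xi}\le k$. Finally, differentiating \eqref{eq:Psi} and using $\lambda\Psi=(1-\beta)f$ yields
\[
(1+\beta)\,r\nabla\log\Psi=p+2\beta(\mathbf e-r\nabla\log k).\qedhere
\]
\end{proof}

We call such a point $x$ a \emph{contact point} for $k$. To prove that $\rho\ge k$ near $0$, it suffices to show that there are no contact points near $0$.

\subsection{The {\L}ojasiewicz inequality}
For $l>0$ set
\begin{equation}\label{eq:m}
m(l):=\begin{cases}\max\{l,\,1+l/2\}&\text{if }\lambda>0,\\ 1+l/2&\text{if }\lambda=0.\end{cases}
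\end{equation}
This function is strictly increasing, and $1<m(l)\le l+1$.

\begin{theorem}\label{thm:loj}
In $\{u>0\}$ near $0$ one has $\rho\ge c_0$ and $W\ge c\,u^{\vartheta}$, where
\[
\vartheta:=1-\frac1{m(l_*)}=\begin{cases}\max\big\{\theta,\frac1{3-2\theta}\big\}&\text{if }\lambda>0,\\[2pt] \frac1{3-2\theta}&\text{if }\lambda=0.\end{cases}
\]
\end{theorem}

\begin{proof}
Take first $k=c_0$, and then $k=c_0rf^{\theta-1}$. In both cases $r/k$ is bounded. The vector $\mathbf e-r\nabla\log k$ equals $\mathbf e$ in the first case and $(1-\theta)p$ in the second, so its scalar product with $\xi_*$ is nonnegative. At a contact point, \eqref{eq:contact} with $\xi=\xi_*$ would thus give $|p|\le4k$. This contradicts Lemma \ref{lem:geometry}(i). Hence, near $0$,
\[
\rho\ge c_0\qquad\text{and}\qquad W\ge c_0\,u\,f^{\theta-1}.
\]
Since $f=\lambda u+\frac12W^2$, either $f\le W^2$, or $\lambda>0$ and $f\le2\lambda u$. The first alternative gives $W^{3-2\theta}\ge c_0u$, and the second gives $W\ge cu^\theta$.
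\end{proof}

The exponent $\vartheta$ cannot be improved in general; see Remark \ref{rem:optimal}.

\subsection{The sharp radial inequality}
To control the direction we need the best constant in the bound $\rho\ge c_0$, together with a remainder term. From now on
\[
N:=l_*+2,\qquad\text{so that}\qquad m(l)\le N-1\quad\text{for }l\le l_* .
\]

\begin{lemma}\label{lem:sharp}
There are a finite set $\cL\subset\Q\cap(0,l_*]$, finite non-empty sets $\cA_l\subset(0,\infty)$ for $l\in\cL$, and $K>0$, all independent of $\lambda$, and there are $\sigma\in(\frac12,1)$ and $c,\eta>0$, such that the following holds in $\{u>0\}$ near $0$. If $\rho<N$, then for some $l\in\cL$
\begin{equation}\label{eq:sharpF}
|\log F_l|\le K\qquad\text{and}\qquad\rho\ge m(l)+c\dist(F_l,\cA_l)^{2\sigma}-r^\eta .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. (Finitely many exponents)} Let $\cL$ and $K_0$ be given by Lemma \ref{lem:geometry}(ii) with $N'=8N+2l_*$. Choose $K>K_0$ and a $C^1$ function $H_1:\R\to[0,\log(N/c_0)]$ which equals $\log(N/c_0)$ on $[-K_0,K_0]$, vanishes outside $(-K,K)$, and satisfies $|H_1'|\le\frac14$. Define $k\le N$ by
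\[
\log k=\log N-\sum_{l\in\cL}H_1(\log F_l).
\]
This function is bounded away from zero. Near $0$ the sets $\{|\log F_l|\le K\}$ are pairwise disjoint. So at each point $-r\nabla\log k=h(p-l\mathbf e)$, for some $|h|\le\frac14$ and $l\in(0,l_*]$.

At a contact point we have $k>\rho\ge c_0$. Hence $|\log F_l|>K_0$ for all $l\in\cL$, and so $|p|>N'$. On the other hand, \eqref{eq:contact} gives
\[
2N\ge(1+2\beta h)\ip{p}{\xi_*}+2\beta(1-hl)\ip{\mathbf e}{\xi_*}\ge\frac{|p|}4-\frac{l_*}2 ,
\]
that is, $|p|\le N'$. This contradiction shows that $\rho\ge k$ near $0$. In particular, $\rho<N$ implies $|\log F_l|\le K$ for some $l\in\cL$.

\smallskip
\textit{Step 2. (A barrier for each exponent)} Fix $l\in\cL$ and write $m=m(l)$, $F=F_l$, $q=p-l\mathbf e$. Put $H_*=1+\log(N/c_0)$. Choose $K_1>K$ and a $C^1$ function $H_2:\R\to[0,H_*]$ which vanishes on $[-K,K]$, equals $H_*$ outside $(-K_1,K_1)$, and satisfies $|H_2'|\le\frac18$. Let $\cA_l$, $\sigma$, $\eta_1$ be given by Lemma \ref{lem:geometry}(iii). None of these choices involves $\lambda$. The function
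\[
P(s):=\prod_{A\in\cA_l}|\tanh(s-\log A)|^{2\sigma}
\]
takes values in $[0,1]$, and is $C^1$ with bounded derivative because $2\sigma>1$. For $|\log F|\le K_1$, the quantity $P(\log F)$ is bounded above and below by positive multiples of $\dist(F,\cA_l)^{2\sigma}$.

Let $\varepsilon,\eta\in(0,1)$ be parameters with $\varepsilon|P'|\le\frac18$, to be fixed in Step 3. Define a new $k$ by
\begin{equation}\label{eq:k}
\log k=\log m-H_2(\log F)+\varepsilon P(\log F)-r^\eta .
\end{equation}
On $\Omega$ it lies between two positive constants. These constants, and all those below, are independent of $\varepsilon$ and $\eta$.

Consider a contact point near $0$. Since $k\le c_0\le\rho$ wherever $|\log F|\ge K_1$, this point satisfies $|\log F|<K_1$. We have $-r\nabla\log k=hq+\eta r^\eta\mathbf e$ with $|h|\le\frac14$. Insert this in \eqref{eq:contact} and discard the positive term $2\beta\eta r^\eta\ip{\mathbf e}{\xi}$. This gives
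\begin{equation}\label{eq:contact2}
b\,\ip{q}{\xi}+\frac{l+2\beta}{1+\beta}\,\ip{\mathbf e}{\xi}\le k\quad\forall\,\xi\in\Xi_x,\qquad b:=\frac{1+2\beta h}{1+\beta}\in\Big[\frac14,1\Big].
\end{equation}
We claim that, after decreasing $\eta_1$ if necessary,
\begin{equation}\label{eq:beta}
\frac{l+2\beta}{1+\beta}=m+O(\delta),\qquad\delta:=r^{\eta_1}.
\end{equation}
If $\lambda=0$ then $\beta=1$, and the quotient equals $m$. It also equals $m$ if $l=2$. If $\lambda>0$ and $l>2$, then $\Psi\le f/\lambda$ gives $\beta\le Cr^{l-2}$. If $\lambda>0$ and $l<2$, then $\Psi\le(r/k)\sqrt{2f}$ gives $1-\beta=\lambda\Psi/f\le Cr^{1-l/2}$. This proves \eqref{eq:beta}.

\smallskip
\textit{Step 3. (Tilting the radial direction)} At the contact point put
\[
\kappa:=\frac{\min\{|q|,1\}}{8m},\qquad v:=\mathbf e+\kappa\frac q{|q|}\quad(v:=\mathbf e\text{ if }q=0).
\]
By Lemma \ref{lem:geometry}(iii), $|\mathbf e|=1+O(\delta)$ and $|\ip{v-\mathbf e}{\mathbf e}|\le\delta$. Hence
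\[
\ip{\mathbf e}{v}=1+O(\delta),\qquad|v|^2=1+\kappa^2+O(\delta),
\]
and in particular $v/|v|\in\Xi_x$. The same lemma gives
\[
\ip{q}{v}\ge\kappa|q|-\delta(1+|q|)\ge8m\kappa^2-2\delta .
\]
The last inequality is immediate if $|q|\le1$. If $|q|>1$, then $\kappa=8m\kappa^2=1/(8m)$, and for small $r$ the middle term is at least $(\kappa-2\delta)|q|\ge\kappa-2\delta$.

Now take $\xi=v/|v|$ in \eqref{eq:contact2}. Using \eqref{eq:beta} and $\kappa\le1$, we obtain
\[
k\ge\frac{m+2m\kappa^2}{\sqrt{1+\kappa^2}}-C\delta\ge m(1+\kappa^2)-C\delta .
\]
Together with \eqref{eq:k} and the last inequality of Lemma \ref{lem:geometry}(iii), this yields
\[
\varepsilon P(\log F)-r^\eta\ge\log\frac km\ge\frac{\kappa^2}2-C\delta\ge c_1P(\log F)-Cr^{\eta_1}
\]
for some $c_1>0$. Fix $\varepsilon\le c_1$ and $\eta<\eta_1$. Then $r^\eta\le Cr^{\eta_1}$, which is false for small $r$.

There are therefore no contact points near $0$, and $\rho\ge k$ there. Where $|\log F|\le K$, this implies $\rho\ge m+m\varepsilon P(\log F)-mr^\eta$. Decreasing $\eta$ removes the factor $m$ in the last term. Taking the largest $\sigma$ and the smallest $\eta$ over $l\in\cL$, we obtain \eqref{eq:sharpF}.
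\end{proof}

The quantity $F_l$ need not be monotone along a trajectory, which may have to climb over a barrier of $f$. We therefore restate the lemma in terms of $V_l:=u/r^{m}$, where $m=m(l)$. By \eqref{eq:rho},
\begin{equation}\label{eq:FV}
F_l=\lambda\,r^{m-l}\,V_l+\tfrac12\rho^2\,r^{2m-2-l}\,V_l^2 .
\end{equation}
The first term is absent if $\lambda=0$. In the terms which are present, the exponents of $r$ are nonnegative and at least one of them is zero. Keeping the terms with exponent zero, and replacing $\rho$ by $m$, we obtain
\begin{equation}\label{eq:J}
J_l(V):=\begin{cases}\frac12m^2V^2&\text{if }\lambda=0\text{ or }l<2,\\ \lambda V+2V^2&\text{if }l=2,\\ \lambda V&\text{if }\lambda>0\text{ and }l>2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\cL$, $\cA_l$, $\sigma$ be as in Lemma \ref{lem:sharp}. There are $K',c,\eta>0$ such that the following holds in $\{u>0\}$ near $0$. If $\rho<N$, then for some $l\in\cL$ one has $|\log V_l|\le K'$ and
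\begin{equation}\label{eq:sharp}
\rho\ge m(l)+c\dist\big(J_l(V_l),\cA_l\big)^{2\sigma}-r^\eta .
\end{equation}
\end{theorem}

\begin{proof}
Take $l$ as in \eqref{eq:sharpF}. Since $c_0\le\rho<N$ and $|\log F_l|\le K$, identity \eqref{eq:FV} bounds $V_l$ above and away from zero. After decreasing $\eta$, it also gives
\[
|F_l-J_l(V_l)|\le C\big(|\rho-m|+r^\eta\big).
\]
By \eqref{eq:sharpF}, both $|\rho-m|$ and $c\dist(F_l,\cA_l)^{2\sigma}$ are at most $\rho-m+2r^\eta$, and so is $r^\eta$. These quantities are bounded and $2\sigma>1$. Therefore
\[
\dist\big(J_l(V_l),\cA_l\big)^{2\sigma}\le C\big(\dist(F_l,\cA_l)^{2\sigma}+|\rho-m|+r^\eta\big)\le C\big(\rho-m+2r^\eta\big).
\]
Decreasing $\eta$ once more gives \eqref{eq:sharp}.
\end{proof}

\section{Limit point and limit direction of optimal trajectories}\label{sec:traj}

In this section $y(\cdot)$ is as in Theorem \ref{thm:main}, and $z$ is one of its cluster points as $t\to\infty$. Constants may now depend on the trajectory.

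\subsection{The limit point}

\begin{theorem}\label{thm:point}
Assertion (i) of Theorem \ref{thm:main} holds. Moreover, in the normalization of Section \ref{sec:ineq}, one has $u(y(t))>0$ for $t<T$, and
\begin{equation}\label{eq:lower}
u(y(t))\ge c\,|y(t)|^{N-1}\qquad\text{for $t<T$ close to $T$.}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}(ii), $\int_0^\infty W(y)^2\,\dd t<\infty$. Suppose that $W(z)>0$. Then on a ball around $z$ the speed $W$ lies between two positive constants. Each visit to the concentric ball of half the radius is followed by a stay of fixed duration in the larger ball. This makes the integral infinite. Hence $W(z)=0$, i.e.\ $z$ is a rest point, and we normalize as in Section \ref{sec:ineq}.

The function $u(y(t))$ is non-increasing and tends to $0$. Let $T\in[0,\infty]$ be the first time at which it vanishes. If $T<\infty$, Lemma \ref{lem:basic}(ii) shows that $y$ is constant, hence equal to $0$, on $[T,\infty)$. So $T$ is the first time at which $y$ reaches $0$, and $T>0$ because $y$ is not constant.

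Whether or not $T$ is finite, there are times $t_j\uparrow T$ with $y(t_j)\to0$. As long as $t<T$ and $y(t)$ lies in a ball where Theorem \ref{thm:loj} applies,
\[
-\frac{\dd}{\dd t}\,u(y)^{1-\vartheta}=(1-\vartheta)\,u(y)^{-\vartheta}\,W(y)\,|\dot y|\ge c\,|\dot y| .
\]
For large $j$ the trajectory therefore cannot leave this ball after $t_j$, and its length after any $t\ge t_j$ is at most $Cu(y(t))^{1-\vartheta}$. Thus $y$ has finite length and converges to $0$, with $|y(t)|\le Cu(y(t))^{1-\vartheta}$. Since $1/(1-\vartheta)=m(l_*)\le N-1$, this gives \eqref{eq:lower}.
\end{proof}

\subsection{The limit direction}
Fix $t_0<T$ so close to $T$ that all the preceding local statements apply along $y$ on $[t_0,T)$. There $W>0$, and we introduce the new time
\[
\tau:=\int_{t_0}^t\frac{W(y(s))}{|y(s)|}\,\dd s .
\]
We regard $r,u,\rho,V_l$ as functions of $\tau$ along the trajectory, and write a prime for $\dd/\dd\tau$. Let $\varphi\in[0,\pi]$ be the angle between $\dot y$ and $-y$. By Lemma \ref{lem:basic}(ii), almost everywhere,
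\begin{equation}\label{eq:polar}
(\log u)'=-\rho,\qquad(\log r)'=-\cos\varphi,\qquad|(y/r)'|=\sin\varphi .
\end{equation}
Since $r\to0$ and $|(\log r)'|\le1$, the time $\tau$ ranges over all of $[0,\infty)$.

\begin{lemma}\label{lem:band}
There is $l\in\cL$ such that, for all large $\tau$, $|\log V_l|\le K'+1$ and \eqref{eq:sharp} holds, possibly with a smaller $c$.
\end{lemma}

\begin{proof}
The exponents $m(l)$, $l\in\cL$, are distinct. So the sets $\{|\log V_l|\le K'+2\}$ are pairwise disjoint near $0$, and we consider only large $\tau$. If $K'<|\log V_l|\le K'+2$, Theorem \ref{thm:sharp} forces $\rho\ge N$, and then
\[
(\log V_l)'=-\rho+m(l)\cos\varphi\le-1 .
\]
Thus $\log V_l$ can cross the levels $\pm(K'+1)$ only downwards, and meets each of them at most once. For each $l$, the inequality $|\log V_l|\le K'+1$ therefore either holds for all large $\tau$ or fails for all large $\tau$.

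Suppose that it eventually fails for every $l\in\cL$. Then $\rho\ge N$ for large $\tau$, so $u/r^N$ is eventually non-increasing by \eqref{eq:polar}. This contradicts \eqref{eq:lower}. Hence the inequality eventually holds for some $l$. When $\rho<N$, the index given by Theorem \ref{thm:sharp} must be this $l$, by disjointness. When $\rho\ge N\ge m(l)+1$, inequality \eqref{eq:sharp} holds with a small $c$ because $V_l$ is bounded.
\end{proof}

We fix this $l$ and write $m=m(l)$ and $V=V_l$.

\begin{theorem}\label{thm:direction}
As $\tau\to\infty$, $V$ converges to some $a>0$, and $A:=J_l(a)$ belongs to $\cA_l$. Moreover,
\begin{equation}\label{eq:integrals}
\int_0^\infty\big(|\rho-m|+1-\cos\varphi\big)\,\dd\tau<\infty\qquad\text{and}\qquad\int_0^\infty\sin\varphi\,\dd\tau<\infty .
\end{equation}
In particular, assertion (ii) of Theorem \ref{thm:main} holds.
\end{theorem}

\begin{proof}
Since $\rho\ge c_0$, the function $u$ decays exponentially in $\tau$. So does $r$, because $r^m=u/V\le Cu$. Hence $r^\eta\le e^{-\mu\tau}$ for some $\mu>0$ and all large $\tau$. Put $d:=\dist(J_l(V),\cA_l)$. By \eqref{eq:polar} and Lemma \ref{lem:band}, for large $\tau$,
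\begin{equation}\label{eq:mono}
-(\log V)'=(\rho-m)+m(1-\cos\varphi),\qquad\rho-m\ge c\,d^{2\sigma}-e^{-\mu\tau}.
\end{equation}
Thus $\log V+\mu^{-1}e^{-\mu\tau}$ is eventually non-increasing. It is also bounded, so $V\to a>0$. Integrating \eqref{eq:mono} gives the first bound in \eqref{eq:integrals} and shows that $d^{2\sigma}$ is integrable. As $d$ converges, its limit is $0$, which means that $J_l(a)\in\cA_l$.

Since $\cA_l$ is finite and $J_l$ has positive derivative, we have $d=|J_l(V)-J_l(a)|\ge c|\log(V/a)|$ for large $\tau$. Consider the control function
\[
G:=\log(V/a)+2\mu^{-1}e^{-\mu\tau}.
\]
From \eqref{eq:mono} and $1-\cos\varphi\ge\frac12\sin^2\varphi$ we get
\[
-G'\ge c\,|\log(V/a)|^{2\sigma}+e^{-\mu\tau}+\frac m2\sin^2\varphi .
\]
So $G$ is eventually strictly decreasing with limit $0$, hence positive. As $2\sigma>1$, we also have $G^{2\sigma}\le C(|\log(V/a)|^{2\sigma}+e^{-\mu\tau})$. It follows that
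\[
-G'\ge c\,\big(G^{2\sigma}+\sin^2\varphi\big)\ge2c\,G^\sigma\sin\varphi .
\]
Because $\sigma<1$, this gives $\int_\tau^\infty\sin\varphi\le CG(\tau)^{1-\sigma}$ for large $\tau$, which proves \eqref{eq:integrals}.

By \eqref{eq:polar}, the curve $y/r$ has finite length on $[t_0,T)$. It also has finite length on $[0,t_0]$, where $y$ is Lipschitz and does not vanish.
\end{proof}

\section{Conclusion: The rates and the global convergence}\label{sec:conclusion}

It remains to return to the original time variable.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assertions (i) and (ii) are contained in Theorems \ref{thm:point} and \ref{thm:direction}. For (iii), set
\[
\Lambda:=\{(l,A):\ l\in\cL,\ A\in\cA_l\}.
\]
This set is finite, and by Lemma \ref{lem:sharp} it depends only on $f$ and $z$. Let $l,m,a,A$ be as in Theorem \ref{thm:direction}. By \eqref{eq:mono} and \eqref{eq:integrals}, $\liminf_{\tau\to\infty}\rho=m$. Since $V\to a$, identity \eqref{eq:FV} gives $\liminf F_l=J_l(a)=A$.

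By \eqref{eq:polar} and \eqref{eq:integrals}, $r\sim r_\infty e^{-\tau}$ for some $r_\infty>0$. Also $|m/\rho-1|\le|\rho-m|/c_0$ is integrable. Therefore
\[
\frac{\dd t}{\dd\tau}=\frac rW=\frac{r^{2-m}}{\rho V}=\frac{(r_\infty e^{-\tau})^{2-m}}{ma}\,\big(1+\epsilon_1(\tau)+\epsilon_2(\tau)\big),
\]
where $\epsilon_1\to0$ and $\epsilon_2\in L^1(0,\infty)$. We integrate over $[\tau,\infty)$ if $m<2$, and over $[0,\tau]$ if $m\ge2$. In each case $\epsilon_1$ and $\epsilon_2$ contribute terms of lower order. For $\epsilon_2$ and $m>2$, this holds because $\int_0^\tau e^{-(m-2)(\tau-s)}|\epsilon_2(s)|\,\dd s\to0$ by dominated convergence. We find that $T<\infty$ if and only if $m<2$, and that
\[
T-t\sim\frac{r^{2-m}}{m(2-m)a}\ \ (m<2),\qquad t\sim\frac{-\log r}{2a}\ \ (m=2),\qquad t\sim\frac{r^{2-m}}{m(m-2)a}\ \ (m>2).
\]
By \eqref{eq:m}, the numbers $m-2$ and $l-2$ have the same sign. It remains to solve $J_l(a)=A$ using \eqref{eq:J}:
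\begin{itemize}
\item if $\lambda=0$ or $l<2$, then $m=1+l/2$ and $ma=\sqrt{2A}$;
\item if $l=2$, then $2a=\frac12(\sqrt{\lambda^2+8A}-\lambda)$;
\item if $\lambda>0$ and $l>2$, then $m=l$ and $a=A/\lambda$.
\end{itemize}
Substituting these values gives the four laws in (iii).
\end{proof}

We now return to the normalization \ref{A1} and to the optimization problem.

\begin{corollary}\label{cor:global}
Let Assumptions \textbf{(A)} hold. There is $\delta_*>0$, depending only on $f$, with the following property. If $\lambda\ge0$ and $\lambda u_0(x)<\delta_*$, then every optimal trajectory for \eqref{OCP} starting from $x$ converges to a point of $\M$. Unless it is constant, it satisfies (i)--(iii) of Theorem \ref{thm:main}.
\end{corollary}

For bounded $f$, moving straight to $\M$ gives $u_0(x)\le\sqrt{2\|f\|_\infty}\dist(x,\M)$. The admissible discounts are thus independent of any tolerance.

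\begin{proof}
By \ref{A3}, the set $\{f\le\delta\}$ is compact for some $\delta>0$. Partition a ball containing it into finitely many subanalytic $C^1$ strata on which $f$ is $C^1$. Let $Z$ be the set of points where the gradient of $f$ along the stratum vanishes. It is a finite union of connected $C^1$ manifolds, each contained in a stratum, and $f$ is constant on each of them. Hence $f(Z)$ is finite. Choose $\delta_*\in(0,\delta]$ such that $f(Z)\cap(0,\delta_*)=\emptyset$.

Since $\int_0^\infty W(y)^2\,\dd t<\infty$, there are times $t_j\to\infty$ with $W(y(t_j))\to0$. By Lemma \ref{lem:basic},
\[
\limsup_{j\to\infty}f(y(t_j))\le\lambda u_\lambda(x)\le\lambda u_0(x)<\delta_* .
\]
So $|y(t)|$ does not tend to infinity, and $y$ converges to a rest point $z$ with $f(z)<\delta_*$.

As $W(z)=0$, Lemma \ref{lem:basic}(i) gives $u(x')=u(z)+o(|x'-z|)$. Together with $f\ge\lambda u$ and $f(z)=\lambda u(z)$, this yields $f(x')\ge f(z)-o(|x'-z|)$. Therefore $z\in Z$, and so $f(z)=0$.
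\end{proof}

\begin{remark}\label{rem:optimal}
All four laws occur for $f(x)=|x|^l$ with $l\in\Q_{>0}$, where necessarily $z=0$ and the pair in (iii) is $(l,1)$. For $l\ge1$ we may take $\theta=1-1/l$, so that $l_*=l$. Along a sequence of times with $\rho\to m$ we have $u\sim ar^m$ and $W\sim mar^{m-1}$. Hence the exponent $\vartheta=1-1/m(l_*)$ in Theorem \ref{thm:loj} is the best possible for these objectives.
\end{remark}

\begin{remark}\label{rem:gradient}
Let $\lambda>0$, let $g\in C^2(\R^n)$ be constant outside a compact set with $\min g=0$, and put $f=\lambda g+\frac12|Dg|^2$. For every trajectory,
\[
\Big(\frac12|\dot y|^2+f(y)\Big)e^{-\lambda s}=\frac12|\dot y+Dg(y)|^2e^{-\lambda s}-\frac{\dd}{\dd s}\big(g(y)e^{-\lambda s}\big).
\]
Thus $u_\lambda=g$, and the optimal trajectories are exactly the solutions of $\dot y=-Dg(y)$. After multiplication by a semialgebraic $C^2$ cut-off and addition of a constant, any analytic germ gives such a $g$, with $f$ satisfying \ref{A1} and \ref{A2}. So Theorem \ref{thm:main}(ii) contains the main theorem of \cite{KMP}.

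The same construction shows that smoothness cannot replace \ref{A2}. The ``Mexican hat'' of \cite{AMA} gives a $C^\infty$ objective with a bounded optimal trajectory that does not converge. The example of \cite{DHL} gives a convergent optimal trajectory without a limit direction.
\end{remark}

\begin{remark}
Exact optimality is needed. If $\lambda>0$ and $f$ is bounded, an optimal control may be replaced by any control of norm at most $1$ after a large time, and it remains quasi-optimal in the sense of \cite{HKK1}. Two questions are not settled here. One is whether the direction $\dot y/|\dot y|$ of the velocity converges. The other is whether (ii) holds for objectives definable in an arbitrary o-minimal structure, as it does for gradient flows \cite{DJK}.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:A}

Since $f\ge0$, we have $0\le u\le u_0$. Moving along a segment to a point of $\M$ and staying there shows that $u_0$ is finite, and that it vanishes on $\M$. For $\lambda>0$ the zero control gives $\lambda u\le f$, and for $\lambda=0$ this inequality is trivial.

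\begin{proof}[Proof of (i)]
Move from $x'$ to $x''$ along the segment, at constant speed $v>0$, in time $h=|x'-x''|/v$. Dynamic programming gives
\[
u(x')-u(x'')\le h\Big(\frac{v^2}2+\max_{[x',x'']}f\Big)-(1-e^{-\lambda h})\,u(x'').
\]
The choice $v=1$ shows that $u$ is locally Lipschitz. Dividing by $|x'-x''|$ and letting $x',x''\to x$, we see that the upper limit in (i) is at most $v/2+W(x)^2/(2v)$. The infimum of this expression over $v>0$ is $W(x)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Along an optimal trajectory, the function
\[
t\mapsto\int_0^t\Big(\frac12|\dot y|^2+f(y)\Big)e^{-\lambda s}\,\dd s+e^{-\lambda t}u(y(t))
\]
is constant, and $u(y(\cdot))$ is locally absolutely continuous. Differentiating, we get almost everywhere
\[
-\frac{\dd}{\dd t}u(y)=\frac12|\dot y|^2+\frac12W(y)^2 .
\]
By (i), the left-hand side is at most $W(y)|\dot y|$. This forces $|\dot y|=W(y)$, and (ii) follows.
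\end{proof}

\section{Proof of Lemma \ref{lem:geometry}}\label{app:B}

We write \emph{definable} for globally subanalytic, and use the following standard facts \cite{DM}.
\begin{itemize}
\item Definable sets form an o-minimal structure. In particular, $C^1$ cell decomposition, definable choice and curve selection hold.
\item A definable function of one variable is piecewise $C^1$ and monotone. In a definable family of such functions, the number of pieces is uniformly bounded.
\item A definable function on $(0,\epsilon)$ is given, near $0$, by a convergent Puiseux series.
\end{itemize}
The maps $\mathbf e$, $p$ and $F_l$ (for $l\in\Q$) are definable. We may assume that $0\in\overline\Omega$, since otherwise there is nothing to prove.

An \emph{arc} is a definable curve $\gamma:(0,\epsilon)\to\Omega$ with $|\gamma(r)|=r$. Let $X\subset\Omega$ and $\phi:X\to\R$ be definable. By curve selection, $X$ contains an arc if $0\in\overline X$, and every limit value of $\phi$ at $0$, finite or not, is attained along an arc in $X$. Consequently,
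\begin{equation}\label{eq:principle}
\phi\to0\text{ along every arc in }X\ \Longrightarrow\ |\phi|\le r^{\eta_1}\text{ in $X$ near $0$, for some }\eta_1>0.
\end{equation}
Indeed, $\sup\{|\phi(x)|:x\in X,\ |x|=r\}$ then tends to $0$ and has a Puiseux expansion.

For small $r$, an arc is $C^1$ and lies in one stratum, and its Puiseux expansion gives $\gamma'-\gamma/r\to0$. Since $\gamma'\in T_\gamma$, and $\mathbf e$ is the point of $T_\gamma$ closest to $\gamma/r$, we also have $\mathbf e-\gamma/r\to0$. Moreover $f(\gamma(r))\sim Ar^l$ for some $A>0$ and $l\in\Q_{>0}$. We call $l$ the exponent of the arc. Thus, along the arc,
\begin{equation}\label{eq:arc}
|\mathbf e|\to1,\qquad\gamma'-\mathbf e\to0,\qquad\ip{\mathbf e}{\gamma'}=1,\qquad\ip{p}{\gamma'}=\frac{r\,(f\circ\gamma)'}{f\circ\gamma}\to l .
\end{equation}

\begin{proof}[Existence of $\theta$]
For small $s>0$ let $\psi(s):=\inf\{|\nabla f(x)|:x\in\Omega,\ f(x)=s\}$. Choose definably $x(s)\in\Omega$ with $f(x(s))=s$ and $|\nabla f(x(s))|\le\psi(s)+s$. For small $s$ this bounded curve is $C^1$, lies in one stratum, and has finite length. From $1=\ip{\nabla f}{x'}\le(\psi(s)+s)|x'|$ we see that $1/(\psi(s)+s)$ is integrable at $0$. Hence the leading exponent of $\psi(s)+s$ is less than $1$, and $\psi(s)\ge cs^\theta$ for some $\theta\in[0,1)$.
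\end{proof}

\begin{proof}[Proof of (i)]
The bound $|p|\ge crf^{\theta-1}$ restates the choice of $\theta$. By \eqref{eq:arc}, $|p|$ does not tend to $0$ along any arc, so $|p|\ge c$ near $0$.

Along an arc, the angle between $p$ and $\gamma'$ is eventually acute. The unit vector $\xi\in T_\gamma$ which bisects it makes an angle less than $\pi/4$ with both vectors. Hence $\ip{p}{\xi}\ge|p|/\sqrt2$, and $\ip{\mathbf e}{\xi}>0$ for small $r$ by \eqref{eq:arc}. The definable set of points where no $\xi_*$ exists therefore contains no arc. So it does not accumulate at $0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $X=\{x\in\Omega:|p|\le N'\}$. By \eqref{eq:arc}, along an arc in $X$ the function $\ip{p}{\mathbf e}$ tends to the exponent of the arc. The set $\cL$ of limit values of $\ip{p}{\mathbf e}$ at $0$ in $X$ is therefore the set of these exponents. It is a definable subset of $\R$ contained in $\Q$, so it is finite. By (i), $f^{1-\theta}\ge cr$ in $X$ near $0$, which gives $\cL\subset(0,l_*]$. Finally, the definable function $\min_{l\in\cL}\max\{F_l,1/F_l\}$ has a finite limit along every arc in $X$. It is therefore bounded in $X$ near $0$.
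\end{proof}

\begin{proof}[Proof of (iii)]
Let $I=[e^{-K_1},e^{K_1}]$ and $X=\{x\in\Omega:F_l\in I\}$. Every arc in $X$ has exponent $l$, so $\ip{q}{\gamma'}\to0$ by \eqref{eq:arc}. Hence $\ip{q}{\mathbf e}/(1+|q|)\to0$ and $1-|\mathbf e|\to0$ along the arc. The first two inequalities now follow from \eqref{eq:principle}.

For the third, define for $r\in(0,1)$ and $s\in I$
\[
\psi(r,s):=\min\big\{1,\ \inf\{|q(x)|:\ |x|=r,\ F_l(x)=s\}\big\},
\]
with $\inf\emptyset=\infty$. Where $\psi<1$, choose definably a unit vector $w(r,s)$ such that $F_l(rw)=s$ and $|q(rw)|\le\psi(r,s)+r$. Fix $r$. Except at finitely many $s$, the curve $s\mapsto rw(r,s)$ is $C^1$ and lies locally in one stratum. Differentiating $\log F_l(rw)=\log s$ gives
\[
\frac1s=\ip{q}{\partial_sw}\le(\psi(r,s)+r)\,|\partial_sw| .
\]
The coordinates of $w(r,\cdot)$ are bounded by $1$, and their number of monotonicity intervals is bounded independently of $r$. Therefore $\int_I(\psi(r,s)+r)^{-1}\,\dd s\le C$ for all $r$. By Fatou's lemma, the definable function $\psi_0(s):=\lim_{r\to0}\psi(r,s)$ satisfies $\int_I\psi_0^{-1}\,\dd s<\infty$.

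Next define
\[
R(s):=\sup\{r'\in(0,1]:\ \psi(r,s)\ge\psi_0(s)/2\ \text{ for all }r\in(0,r')\}>0 .
\]
There is a finite set $\cA\subset I$, containing the endpoints of $I$, outside which $\psi_0$ and $R$ are continuous and positive. Their one-sided Puiseux expansions at the points of $\cA$ give
\[
\psi_0(s)\ge c\dist(s,\cA)^\sigma,\qquad R(s)\ge c\dist(s,\cA)^{\nu}\qquad(s\in I)
\]
for some $\nu>0$ and $\sigma<1$. The bound $\sigma<1$ comes from the integrability of $1/\psi_0$. We may increase $\sigma$ so that $\sigma>\frac12$.

Let $x\in X$. If $r<R(F_l)$, then $\min\{|q|,1\}\ge\psi_0(F_l)/2\ge c\dist(F_l,\cA)^\sigma$. Otherwise $\dist(F_l,\cA)\le Cr^{1/\nu}$. In both cases the third inequality holds near $0$, provided $\eta_1<\sigma/\nu$.
\end{proof}

\end{document}
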